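# RELAXED OPTIMAL CONTROL OF THE OBSTACLE PROBLEM WITHOUT A BOUND ON THE CONTACT FORCE

Claude

*Autonomous unpublished manuscript*

Key Words: Obstacle Problem, Relaxation, State Constraints, Lewy–Stampacchia Inequality, Regularity of Optimal States.

AMS Subject Classification: 49J20, 49N60, 35J86.

**Abstract**

In the optimal control of the obstacle problem, the relaxed complementarity condition $(y,\xi)\le\alpha$ is usually accompanied by an artificial $L^2$ bound on the contact force $\xi$. We show that this bound is superfluous for small $\alpha$, provided the operator has Lipschitz coefficients and the state constraint is stable under lowering the state. With at most one exception, all local solutions of the problem posed with $\xi\in H^{-1}$ obey a Lewy–Stampacchia inequality and have their state in $H^2$. If the state constraints are absent or pointwise (an upper bound requiring $n\le3$ and a Slater point), the relaxed optimal states converge strongly in $H^2$ along subsequences. Without state constraints, the optimality system passes to the limit as well. If moreover the operator is the Laplacian, the data are Hölder continuous and the control bounds are constant, then the relaxed optimal states stay bounded in $C^{1,1}_{loc}$ as $\alpha\to0$, and every locally optimal state of the original problem is $C^{1,1}_{loc}$.

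## 1 Introduction

This paper is concerned with the relaxation of optimal control problems for the obstacle problem. The theory of these problems goes back to Mignot [10], Mignot and Puel [11] and Barbu [1]. For its later development we refer to Schiela and Wachsmuth [15], Christof and Wachsmuth [4] and, in the presence of state constraints, Neitzel and Wachsmuth [12]. The relaxation we examine is that of Bergounioux [2] and Bergounioux and Tiba [3].

Let $\Omega\subset\mathbb R^n$ be a bounded smooth domain, $V=H^1_0(\Omega)$, $V'=H^{-1}(\Omega)$ and $W=H^2(\Omega)\cap V$. The problem $(\mathcal P)$ is

$$\min\Big\{J(y,u)=\frac12\int_\Omega(y-y_d)^2dx+\frac M2\int_\Omega u^2dx\Big\}\tag{1.1}$$

subject to

$$Ay=u+f+\xi,\qquad y\ge0,\qquad\xi\ge0,\tag{1.2}$$

$$(y,\xi)=0,\tag{1.3}$$

$$u\in U_{ad},\qquad y\in K.\tag{1.4}$$

Here $f,y_d\in L^2(\Omega)$ and $M>0$. The sets $U_{ad}\subset L^2(\Omega)$ and $K\subset V_+$ are closed and convex, $V_+$ being the positive cone, so that $K=V_+$ means that there is no state constraint. We suppose that an admissible pair exists. The operator $A:V\to V'$ is given by the uniformly elliptic form

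$$a(y,v)=\int_\Omega\Big(\sum_{i,j}a_{ij}\partial_iy\,\partial_jv+\sum_ib_i\partial_iy\,v+cyv\Big)dx,\qquad a(y,y)\ge\delta\|y\|_V^2,\tag{1.5}$$

where $\delta>0$, $a_{ij},b_i\in C^{0,1}(\overline\Omega)$ and $0\le c\in L^\infty(\Omega)$. This is slightly more than in [3], where the $b_i$ are only bounded.

Let $S(g)$ denote the solution of (1.2), (1.3) with $u+f=g$. The map $S:V'\to V$ is Lipschitz and order preserving, and $S(0)=0$. For $g\in L^2(\Omega)$, the Lewy–Stampacchia inequality [16, Theorem 4.32] states that

$$g\le AS(g)\le g^+.\tag{1.6}$$

Hence $\xi\in L^2(\Omega)$ and $y\in W$. This estimate is lost for admissible points once (1.3) is relaxed. For that reason (1.3) is replaced in [3] by the two conditions

$$(y,\xi)\le\alpha,\qquad\|\xi\|_{L^2(\Omega)}\le R.\tag{1.7}$$

We call the resulting problem $(\mathcal P_{\alpha,R})$, with the convention that $R=\infty$ only requires $\xi\in L^2(\Omega)$. It is shown in [3] that, for a suitable finite $R$, solutions exist and converge along a subsequence as $\alpha\to0$, the states strongly in $H^1$ and the forces weakly in $L^2$. The multiplier estimate obtained there does not permit a passage to the limit in the optimality system.

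Later work keeps a device of the same kind. Hintermüller and Kopacka [9] add a multiple of $\|\xi\|^2_{L^2}$ to the cost, regularize the constraint $y\ge0$, and reach a form of C-stationarity by coupling the parameters. Osmani, Haddou and Bensalem [13] use the bound $R$ for a pointwise relaxation, which we do not treat.

We ask whether the bound is needed at all: does optimality restore the estimate that the relaxation destroys? We show that it does.

In Section 2 we prove an analogue of (1.6) for relaxed solutions, for any $U_{ad}$ and for state constraints satisfying an order condition. Examples show that its two restrictions, on $\alpha$ and on $K$, cannot be dropped. In Section 3 we compute the contact force and prove strong convergence in $H^2$ under pointwise state constraints, assuming $n\le3$ and a Slater point if there is an upper bound. In Section 4 there are no state constraints. We let $\alpha\to0$ in the optimality system and, for the Laplacian with Hölder data and constant control bounds, we prove interior $C^{1,1}$ estimates.

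The last result appears to be new even for $(\mathcal P)$. A bounded right-hand side gives only $W^{2,p}$ regularity for $p<\infty$, and we make no continuity assumption on the optimal control.

Throughout, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ is the duality between $V'$ and $V$. To a pair $X=[y,u]$ we always associate

$$g=u+f,\qquad\xi=Ay-g,$$

and likewise for indexed pairs. "Solution" means global solution, and "local" refers to the norm of $V\times L^2(\Omega)$. We often use the fact that the derivatives of order at most $m$ of an $H^m$ function vanish a.e. on its zero set.

## 2 Relaxation without an Artificial Bound

We allow $\xi$ to be any nonnegative element of $V'$. Set

$$\mathcal D=\{[y,u]\in K\times U_{ad}:\ Ay\ge u+f\},\qquad\Gamma(y,u)=a(y,y)-(u+f,y)=\langle\xi,y\rangle,$$

and consider

$$(\mathcal R_\alpha)\qquad\min\{J(X):\ X\in\mathcal D,\ \Gamma(X)\le\alpha\}.$$

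Thus $(\mathcal R_0)$ is $(\mathcal P)$. The set $\mathcal D$ is closed and convex. On it we have $\Gamma\ge0$ and, by (1.5),

$$\|y\|_V\le C\big(\Gamma(X)^{1/2}+\|g\|\big).\tag{2.1}$$

**Theorem 2.1** *Problem $(\mathcal R_\alpha)$ has a solution for each $\alpha\ge0$. If $X_j$ solves $(\mathcal R_{\alpha_j})$ and $\alpha_j\to0$, then along a subsequence $y_j\rightharpoonup y^*$ in $V$ and $u_j\to u^*$ in $L^2(\Omega)$, where $[y^*,u^*]$ solves $(\mathcal P)$.*

Proof.- Minimizing sequences are bounded by (2.1). Both $J$ and $\Gamma$ are weakly sequentially lower semicontinuous, since $a(y,y)$ is convex and $V\subset L^2(\Omega)$ is compact. This gives existence.

Since $J(X_j)\le\min(\mathcal P)$, a subsequence has a weak limit $X^*\in\mathcal D$ with $\Gamma(X^*)=0$ and $J(X^*)\le\liminf J(X_j)\le\min(\mathcal P)$. So $X^*$ is optimal and $J(X_j)\to J(X^*)$. It follows that $\|u_j\|\to\|u^*\|$, whence the strong convergence. □

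If $J$ attains its infimum on $\mathcal D$, the minimizer is unique. We denote it by $\hat X$ and put $\hat\alpha=\Gamma(\hat X)$. Otherwise we put $\hat\alpha=+\infty$, and the condition $X\ne\hat X$ below is void.

For $\alpha\ge\hat\alpha$ the only solution of $(\mathcal R_\alpha)$ is $\hat X$. In particular, if $\hat\alpha=0$, every relaxed problem has the same solution as $(\mathcal P)$, and its state lies in $W$. The case of interest is therefore $0<\alpha<\hat\alpha$.

Given $\theta\ge0$, we call $X\in\mathcal D$ *$\theta$-stationary* if

$$\big(\theta J'(X)+\Gamma'(X)\big)(X'-X)\ge0\qquad\forall X'\in\mathcal D.\tag{2.2}$$

**Lemma 2.1** *(i) Let $\alpha>0$ and let $X\ne\hat X$ be a local solution of $(\mathcal R_\alpha)$. Then $\Gamma(X)=\alpha$ and $X$ is $\theta$-stationary for some $\theta\ge0$.*

*(ii) If $0<\alpha_0<\hat\alpha$, there is a constant $\Theta$ such that $\theta\le\Theta$ whenever $X$ is $\theta$-stationary and $\Gamma(X)\le\alpha_0$.*

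Proof.- (i) If $\Gamma(X)<\alpha$, then $X$ is a local, hence global, minimizer of $J$ on $\mathcal D$, which is excluded. Next, by local optimality the convex set

$$\{(J'(X)D,\ \Gamma'(X)D):\ D\in\mathcal D-X\}\subset\mathbb R^2$$

misses the open negative quadrant. Separation gives $\lambda_0,\lambda\ge0$, not both zero, such that $\lambda_0J'(X)+\lambda\Gamma'(X)\ge0$ on $\mathcal D-X$. Since $X\ne\hat X$, we have $\lambda>0$, and we take $\theta=\lambda_0/\lambda$.

(ii) The minimum of $(\mathcal R_{\alpha_0})$ is attained at a point which does not minimize $J$ on $\mathcal D$. So there is $X_1\in\mathcal D$ with $\epsilon_0=\min(\mathcal R_{\alpha_0})-J(X_1)>0$. For $X$ as in the statement,

$$J(X)-J(X_1)\ge\max\Big(\epsilon_0,\ \frac M2\|u\|^2-J(X_1)\Big)\ge c_0(1+\|u\|),$$

with $c_0>0$ independent of $X$. On the other hand, the convexity of $J$, (2.2) and (2.1) give

$$\theta\big(J(X)-J(X_1)\big)\le\Gamma'(X)(X_1-X)=\langle\xi,y_1\rangle+\langle\xi_1,y\rangle-2\Gamma(X)\le C(1+\|u\|).$$

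Hence $\theta\le C/c_0$. □

Integration by parts shows that $Q=A-A^*$ is a first order operator with bounded coefficients:

$$Qy=-\sum_{i,j}\partial_j(a_{ij}-a_{ji})\,\partial_iy+2b\cdot\nabla y+(\operatorname{div}b)\,y.$$

If we vary only the state in (2.2), we find

$$a(y,v-y)\ge(h,v-y)\qquad\forall v\in K\text{ with }Av\ge g,\tag{2.3}$$

where

$$h=\tfrac12\big(g+Qy+\theta(y_d-y)\big)\in L^2(\Omega).\tag{2.4}$$

This is a variational inequality over a set of supersolutions. To study it, we fix $y_a\in H^2(\Omega)$ with $y_a\le0$ on $\partial\Omega$, and we set

$$\psi=y_a^+,\qquad\sigma=1_{\{y_a>0\}}Ay_a.$$

Kato's inequality gives $A\psi\le\sigma$. Our hypothesis on the state constraint is the following.

**(H1)** *Every $y\in K$ satisfies $y\ge\psi$ and $\{v\in V:\psi\le v\le y\}\subset K$.*

With $y_a=0$ this covers $K=V_+$, arbitrary pointwise upper bounds and bounds on weighted $L^p$ norms. A general $y_a$ adds a pointwise lower bound. No interior point is required.

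**Lemma 2.2** *Assume (H1). Let $g,h\in L^2(\Omega)$, and let $y\in K$ satisfy $Ay\ge g$ and (2.3). Then $y\in W$ and*

$$Ay\le\max(g,h)\ \text{ a.e. on }\{y>\psi\},\qquad Ay=\sigma\ \text{ a.e. on }\{y=\psi\}.\tag{2.5}$$

Proof.- Put $k=\max(g,h)$ and $I=\{v\in V:\psi\le v\le y\}\subset K$. Let $z\in I$ solve the double obstacle problem

$$a(z,v-z)\ge(k,v-z)\qquad\forall v\in I.\tag{2.6}$$

We first show that $Az\ge g$. Let $\bar z\ge z$ solve

$$a(\bar z,v-\bar z)\ge(g,v-\bar z)\qquad\forall v\in V,\ v\ge z.\tag{2.7}$$

Then $A\bar z\ge g$. The choice $v=\min(\bar z,y)$ gives

$$a(\bar z,(\bar z-y)^+)\le(g,(\bar z-y)^+)\le a(y,(\bar z-y)^+),$$

so $\bar z\le y$ and $\bar z\in I$. Taking $v=\bar z$ in (2.6) and $v=z$ in (2.7) and adding, we get

$$-a(\bar z-z,\bar z-z)\ge(k-g,\bar z-z)\ge0.$$

Thus $z=\bar z$, and $Az\ge g$.

We may therefore take $v=z$ in (2.3). Adding (2.6) with $v=y$ yields

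$$-a(y-z,y-z)\ge(k-h,y-z)\ge0,$$

so $z=y$. With $s=y-\psi$, relation (2.6) now shows that $a(y,\phi)\le(k,\phi)$ whenever $\phi\in V$ and $0\le\phi\le Cs$ for some $C$.

Let $0\le\varphi\in C_c^\infty(\Omega)$ and $T_t=\min(s/t,1)$ for $t>0$. Then

$$\begin{aligned}a(y,\varphi)&=a(y,\varphi T_t)+a(\psi,\varphi(1-T_t))+a(s,\varphi(1-T_t))\\&\le(k,\varphi T_t)+(\sigma,\varphi(1-T_t))+C_\varphi\int_\Omega(1-T_t)(|\nabla s|+s)\,dx,\end{aligned}$$

because the part of $a(s,\varphi(1-T_t))$ containing $\nabla T_t$ is nonpositive. The last integral tends to $0$ with $t$. Hence, in the sense of distributions,

$$g\le Ay\le k\,1_{\{s>0\}}+\sigma\,1_{\{s=0\}}.$$

So $Ay\in L^2(\Omega)$ and $y\in W$. Finally, $Ay=Ay_a$ a.e. on $\{y=y_a>0\}$ and $Ay=0$ a.e. on $\{y=0\}$, which gives the equality in (2.5). □

**Remark 2.1** Comparison with an auxiliary obstacle problem is a classical way of proving (1.6), see [16], and the passage from $y$ to $z$ is a form of partial balayage [8]. What matters here is that $z$ keeps both constraints $z\in K$ and $Az\ge g$.

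**Theorem 2.2** *Assume (H1).*

*(i) Let $\alpha>0$, let $X\ne\hat X$ be a local solution of $(\mathcal R_\alpha)$, and let $h$ be given by Lemma 2.1 and (2.4). Then $y\in W$ and*

$$0\le\xi\le\max(0,\ \sigma-g,\ h-g)\quad\text{a.e. in }\Omega.\tag{2.8}$$

*(ii) For $0<\alpha<\hat\alpha$, problem $(\mathcal P_{\alpha,\infty})$ is solvable and has the same solutions as $(\mathcal R_\alpha)$.*

*(iii) If $0<\alpha_0<\hat\alpha$, there is $C$ such that $\|\xi\|\le C(1+\|u\|)$ for all local solutions of $(\mathcal R_\alpha)$ with $0<\alpha\le\alpha_0$. Moreover, there is $R_0$ such that $(\mathcal P_{\alpha,R})$ and $(\mathcal R_\alpha)$ have the same solutions for all $R\ge R_0$ and $0<\alpha\le\alpha_0$.*

Proof.- Point (i) follows from Lemmas 2.1 and 2.2. For $\alpha<\hat\alpha$ the pair $\hat X$ is not admissible. So all solutions of $(\mathcal R_\alpha)$ lie in the smaller admissible set of $(\mathcal P_{\alpha,\infty})$, which gives (ii).

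The estimate in (iii) results from (2.8), (2.1) and $\theta\le\Theta$. Global solutions satisfy $J\le\min(\mathcal P)$, so their controls, and then their forces, are uniformly bounded. We conclude as for (ii). □

**Remark 2.2** *The threshold $\hat\alpha$ cannot be improved, even for polynomial data.* Take $\Omega=(-1,1)$, $Ay=-y''$, $f=0$, $U_{ad}=\{0\le u\le1\}$, $K=V_+$ and $y_d=1-2x^2$. Let $\hat y=1-|x|$ and $w=(|x|^3-x^4)/6\in V_+$. Then $A\hat y=2\delta_0$, $Aw=\hat y-y_d$ and $w(0)=0$. For $X\in\mathcal D$ we obtain

$$J'(\hat y,0)(X-[\hat y,0])=a(y-\hat y,w)=\langle u+\xi,w\rangle\ge0.$$

Thus $\hat X=[\hat y,0]$, $\hat\xi=2\delta_0$ and $\hat\alpha=2$. The pairs with $u=0$ and $\xi_j=j\,1_{(-1/j,1/j)}$ converge to $\hat X$. They satisfy $y_j\le1$, hence $\Gamma\le2$. For $\alpha\ge2$ the infimum of $(\mathcal P_{\alpha,\infty})$ is therefore $J(\hat X)$, and it is not attained. So this problem is solvable exactly when $\alpha<2$.

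**Remark 2.3** *Hypothesis (H1) cannot be omitted.* Keep the same data, with $K=\{y\in V_+:\int_\Omega y\,dx\le y(0)\}$. An admissible state is concave, so $y\ge y(0)\hat y$, and the constraint forces equality. Hence $\mathcal D=\{[t\hat y,0]:t\ge0\}$. The solution of $(\mathcal R_\alpha)$ corresponds to $t=\min(1,\sqrt{\alpha/2})$, and its force is a Dirac mass for every $\alpha>0$.

## 3 Strong Convergence under State Constraints

Theorem 2.2 gives weak compactness in $W$. To obtain strong compactness we need an inequality opposite to (2.5). We prove it for pointwise constraints, which are a special case of (H1).

**(H2)** *$K=\{v\in V:\psi\le v\le y_b\}$, and one of the following holds:*

- *$y_b\equiv+\infty$;*
- *$n\le3$, $y_b\in C(\overline\Omega)$, and there are $\tilde X\in\mathcal D$ and $\tau>0$ with $\tilde y\le y_b-\tau$.*

**Lemma 3.1** *Assume (H2). If $X$ is $\theta$-stationary, then $Ay\ge h$ a.e. on $\{\xi>0\}\cap\{y<y_b\}$.*

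Proof.- We have $y\in W$ by Lemma 2.2. Let $\ell=\theta J'(X)+\Gamma'(X)$ and $F=2(Ay-h)\in L^2(\Omega)$, so that $\ell[d,0]=(F,d)$ for $d\in V$.

Fix $\kappa>0$ and set $E=\{\xi\ge\kappa\}$. Let $x_0\in\Omega$ be a density point of $E$ and a Lebesgue point of $F$, with $y(x_0)<y_b(x_0)$. It suffices to prove $F(x_0)\ge0$, and we may assume $x_0=0$. Since $E$ is merely measurable, adding a smooth bump to $y$ may violate $\xi\ge0$. We construct a substitute with a rapidly decaying tail.

*Step 1: the variation.* Choose $\beta\in C_c^\infty(B_1)$ with $0\le\beta\le1$ and $\beta\not\equiv0$. For small $r$, put $\beta_r=r^2\beta(\cdot/r)$ and

$$d=\beta_r+S(-\kappa1_E-A\beta_r).$$

By (1.6), $Ad$ is bounded, so $d\in W\cap C(\overline\Omega)$. Moreover,

$$d\ge\beta_r,\qquad Ad\ge-\kappa1_E\ge-\xi,\qquad Ad=-\kappa1_E\ \text{ a.e. on }\{d>\beta_r\}.$$

Testing with $(d-r^2)^+$ and using $c\ge0$ gives $d\le r^2$. Outside $B_r$ we have $Ad=-\kappa1_{E\cap\{d>0\}}\le0$. So, if $\rho\ge r$ and $\overline B_\rho\subset\Omega$, the maximum principle yields

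$$m(\rho):=\sup_{\Omega\setminus B_\rho}d=\max_{\partial B_\rho}d.$$

*Step 2: decay.* Constants below do not depend on $r$ or $\rho$. Let $\rho\ge r$, $\overline B_{3\rho}\subset\Omega$ and $|x|=2\rho$. Take $0\le\varphi\in C_c^\infty(B_\rho(x))$ equal to $1$ on $B_{\rho/2}(x)$, with $|A^*\varphi|\le C\rho^{-2}$. Then

$$\kappa\,|E\cap\{d>0\}\cap B_{\rho/2}(x)|\le-(Ad,\varphi)=-(d,A^*\varphi)\le Cr^2\rho^{n-2}.$$

Set $\omega(\rho)=\rho^{-n}|B_{3\rho}\setminus E|$, which tends to $0$ with $\rho$. We have shown that

$$|\{d>0\}\cap B_{\rho/2}(x)|\le C\rho^n\big(\omega(\rho)+r^2/\rho^2\big).$$

As a nonnegative subsolution, $d$ satisfies $d(x)\le C\rho^{-n/2}\|d\|_{L^2(B_{\rho/2}(x))}$, see [7, Theorem 8.17]. Consequently

$$m(2\rho)\le C\big(\omega(\rho)+r^2/\rho^2\big)^{1/2}m(\rho).$$

There are thus $L\ge1$ and $\rho_0>0$, independent of $r$, such that $m(2\rho)\le2^{-n-1}m(\rho)$ for $Lr\le\rho\le\rho_0$. Iterating, and using the boundedness of $\Omega$, we obtain

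$$0\le d(x)\le Cr^2(1+|x|/r)^{-n-1}\quad\text{in }\Omega.\tag{3.1}$$

*Step 3: conclusion.* If $y_b\equiv+\infty$, then $[y+d,u]\in\mathcal D$, and (2.2) gives $(F,d)\ge0$.

Otherwise $y$ is continuous and $y(0)<y_b(0)$, so (3.1) implies $y+d\le y_b+C_1r^{n+3}$ in $\Omega$ for small $r$. With $t=C_1r^{n+3}/\tau$, the pair $(1-t)[y+d,u]+t\tilde X$ belongs to $\mathcal D$. Hence $(1-t)(F,d)+t\,\ell(\tilde X-X)\ge0$.

In both cases $(F,d)\ge-Cr^{n+3}$. The kernel $(1+|x|)^{-n-1}$ is radial, decreasing and integrable, and $0$ is a Lebesgue point of $F$. So (3.1) gives

$$\int_\Omega|F-F(0)|\,d\,dx=o(r^{n+2}).$$

Since $\int_\Omega d\,dx\ge r^{n+2}\int\beta\,dx$, it follows that $F(0)\ge0$. □

The two opposite inequalities leave only three possible values for the force.

**Theorem 3.1** *Assume (H2). Let $\alpha>0$, let $X\ne\hat X$ be a local solution of $(\mathcal R_\alpha)$, and let $\theta$ be as in Lemma 2.1. Then $\xi=\sigma-g$ a.e. on $\{y=\psi\}$, and at almost every point of $\{\psi<y<y_b\}$*

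$$\xi=0\qquad\text{or}\qquad\xi=\tfrac12\big(-g+Qy+\theta(y_d-y)\big).\tag{3.2}$$

Proof.- The first assertion is part of (2.5). On $\{\psi<y<y_b\}\cap\{\xi>0\}$ we have $g<Ay\le\max(g,h)$, hence $Ay\le h$. Lemma 3.1 gives $Ay=h$ there. □

**Remark 3.1** Let $K=V_+$, let $a$ be symmetric, and put $e=\theta(y_d-y)$. Besides the contact phase, where $\xi=-g$, and the free phase, where $\xi=0$, there is a third phase in which $y>0$ and $\xi=(e-g)/2$. It carries the whole of $(y,\xi)=\alpha$.

When $e\ge0$, the relaxed state is the mean of two exact states:

$$y=\tfrac12\big(S(g+e)+S(g-e)\big).$$

Indeed, let $y_\pm=S(g\pm e)$, with forces $\xi_\pm$ and mean $\bar y$. Then $\bar y\ge0$, $A\bar y\ge g$ and $2(A\bar y-h)=Ay_-+\xi_+$. Since $0\le y_-\le y_+$, any $v\ge0$ with $Av\ge g$ satisfies

$$2(A\bar y-h,v-\bar y)=\langle Av-g,y_-\rangle+(\xi_+,v)\ge0.$$

So $\bar y$ solves (2.3), whose solution is unique for given $g$ and $h$.

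**Lemma 3.2** *Assume (H1). Let $y_j\in K$ satisfy $\xi_j=Ay_j-g_j\ge0$ and (2.3), (2.4) with data $g_j,\theta_j$. Suppose that $g_j\to g^*$ in $L^2(\Omega)$, $\theta_j\to\theta^*$ and $\langle\xi_j,y_j\rangle\to0$. Then $y_j\to y^*=S(g^*)$ weakly in $W$ and strongly in $V$.*

*Let $\xi^*=Ay^*-g^*$, and let $h^*$ be given by (2.4) for $g^*,y^*,\theta^*$. If $h^*\le0$ a.e. on $\{\xi^*>0\}$, the convergence is strong in $W$. This is the case when $\theta^*=0$.*

Proof.- By (2.1), the sequence $\{y_j\}$ is bounded in $V$. By Lemma 2.2,

$$0\le\xi_j\le m_j:=\max(0,\ \sigma-g_j,\ h_j-g_j),$$

so it is bounded in $W$. Every weak cluster point solves the obstacle problem with right-hand side $g^*$. This proves the first assertion, and shows that $m_j\to m^*=\max(0,\sigma-g^*,h^*-g^*)$ in $L^2(\Omega)$.

Almost everywhere on $\{\xi^*>0\}$ we have $y^*=0$, hence $\psi=\sigma=0$, $Ay^*=Qy^*=0$ and $g^*=-\xi^*$. If $h^*\le0$ on this set, then $m^*=\xi^*$ on it. Therefore

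$$\|\xi_j\|^2\le(m_j,\xi_j)\longrightarrow(m^*,\xi^*)=\|\xi^*\|^2.$$

So $\xi_j\to\xi^*$ in $L^2(\Omega)$, and $y_j\to y^*$ in $W$. Finally, if $\theta^*=0$, then $h^*=-\xi^*/2$ on $\{\xi^*>0\}$. □

**Theorem 3.2** *Assume (H2), and let $\alpha_j>0$ tend to $0$.*

*(i) Suppose $\hat\alpha>0$. If $X_j$ is a local solution of $(\mathcal R_{\alpha_j})$ and $u_j\to u^*$ in $L^2(\Omega)$, then $y_j\to S(u^*+f)$ strongly in $H^2(\Omega)$.*

*(ii) If $X_j$ solves $(\mathcal R_{\alpha_j})$, a subsequence of $[y_j,u_j,\xi_j]$ converges strongly in $H^2(\Omega)\times L^2(\Omega)\times L^2(\Omega)$ to a solution of $(\mathcal P)$.*

*(iii) Suppose that $R>\|\xi^*\|$ for every solution of $(\mathcal P)$. Then, for small $\alpha$, problems $(\mathcal P_{\alpha,R})$ and $(\mathcal R_\alpha)$ have the same solutions, and these satisfy $\|\xi\|<R$.*

Proof.- (i) By Lemma 2.1, for large $j$ the pair $X_j$ is $\theta_j$-stationary with $\theta_j\le\Theta$. It suffices to treat subsequences along which $\theta_j\to\theta^*$. By Lemma 3.2, $X_j\to X^*=[S(u^*+f),u^*]$ in $V\times L^2(\Omega)$, so $X^*$ is $\theta^*$-stationary.

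Since $y_b>0$, we have $y^*=0<y_b$ a.e. on $\{\xi^*>0\}$. Lemma 3.1 gives $h^*\le Ay^*=0$ on this set, and the second part of Lemma 3.2 applies.

(ii) If $\hat\alpha=0$, the sequence is constant. Otherwise we combine (i) with Theorem 2.1.

(iii) By (ii), there is no sequence of solutions with $\alpha_j\to0$ and $\|\xi_j\|\ge R$. So for small $\alpha$ every solution of $(\mathcal R_\alpha)$ satisfies $\|\xi\|<R$ and is admissible for $(\mathcal P_{\alpha,R})$. □

**Remark 3.2** In [3, Section 2] one has $f=0$, $K=V_+$, $\|u\|\le k$ on $U_{ad}$, and $R=(C+1)k$ with $C,k>0$. By (1.6), $\|\xi^*\|\le k<R$. Under (1.5), the bound imposed there is thus inactive at every solution for small $\alpha$, and the weak convergence of the forces in [3, Theorem 2.1] is strong.

The state constrained problem is approximated in [3, Section 3] by a penalization containing the terms $\frac12\|u-u^*\|^2+\frac12\|\xi-\xi^*\|^2$. These provide coercivity in $\xi$ and strong convergence, but they require the solution to be known. Existence and strong convergence along subsequences survive their removal.

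**Theorem 3.3** *Assume (H1). For each $\varepsilon>0$, the functional*

$$J(y,u)+\frac1{2\varepsilon}\|Ay-u-f-\xi\|^2+\frac1\varepsilon(y,\xi),\tag{3.3}$$

*in which $\xi$ is an independent variable, attains its minimum on $(K\cap W)\times U_{ad}\times L^2(\Omega)_+$. As $\varepsilon\to0$, every sequence of minimizers has a subsequence converging strongly in $H^2(\Omega)\times L^2(\Omega)\times L^2(\Omega)$ to a solution of $(\mathcal P)$.*

Proof.- We use $r=Ay-u-f-\xi$ as a variable, and minimize

$$J(y,u)+\frac1{2\varepsilon}\|r\|^2+\frac1\varepsilon\Gamma(y,u+r)$$

over the larger set defined by $y\in K$, $u\in U_{ad}$, $r\in L^2(\Omega)$ and $Ay\ge u+f+r$. All three terms are nonnegative, and a minimizer exists as in Theorem 2.1. Varying $y$ gives (2.3), (2.4) with $g=u+f+r$ and $\theta=\varepsilon$. By Lemma 2.2 every minimizer has $y\in W$, so the two problems have the same solutions.

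The minimum is at most $\min(\mathcal P)$. Hence $r_\varepsilon\to0$ in $L^2(\Omega)$ and $(y_\varepsilon,\xi_\varepsilon)\to0$. The argument of Theorem 2.1 shows that a subsequence of $u_\varepsilon$ converges strongly to an optimal control. We conclude by Lemma 3.2 with $\theta^*=0$. □

## 4 Optimality Conditions and $C^{1,1}$ Regularity

In this section $K=V_+$, and we take $\psi=\sigma=0$. The following is the system of [3, Theorem 2.6], now with no bound on $\xi$ and with the adjoint state in $V$.

**Theorem 4.1** *Let $\alpha>0$ and let $X$ be a local solution of $(\mathcal R_\alpha)$. There are $\lambda\ge0$, $q\in V$ and $0\le\mu\in V'$ such that*

$$A^*q=y_d-y-\lambda\xi+\mu,\qquad\langle\mu,y\rangle=0,\tag{4.1}$$

$$\lambda y-q\ge0,\qquad\langle\xi,\lambda y-q\rangle=0,\qquad\lambda(\Gamma(X)-\alpha)=0,\tag{4.2}$$

$$(Mu-q,v-u)\ge0\qquad\forall v\in U_{ad}.\tag{4.3}$$

*If $X\ne\hat X$, the number $\theta$ of Lemma 2.1 is positive and $\lambda=1/\theta$. Moreover,*

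$$\delta\|q\|_V^2+\lambda^2\alpha\le(y_d-y,q).\tag{4.4}$$

Proof.- If $X=\hat X$, set $\lambda=0$. Otherwise, the convexity of $\Gamma(\cdot,u)$ gives $\Gamma'(X)[S(g)-y,0]\le-\alpha<0$. So $\theta>0$ in (2.2), and we set $\lambda=1/\theta$. In both cases $X$ minimizes the linear form $\ell=J'(X)+\lambda\Gamma'(X)$ on $\mathcal D$.

For $\zeta\in V'$, define

$$\phi(\zeta)=\inf\{\ell(X'):\ X'\in V_+\times U_{ad},\ \xi'\ge\zeta\}.$$

This function is convex and $\phi(0)=\ell(X)$. The competitor $[y+S(\zeta),u]$ shows that $\phi(\zeta)\le\phi(0)+C\|\zeta\|_{V'}$. Hence $\phi$ is continuous at $0$ and has a subgradient $w\in V$ there. It follows that

$$\ell(X')\ge\ell(X)+\langle\xi'-\eta,w\rangle\qquad\forall X'\in V_+\times U_{ad},\quad0\le\eta\in V'.$$

Thus $w\ge0$, $\langle\xi,w\rangle=0$, and $X$ minimizes $\ell(X')-\langle\xi',w\rangle$ on $V_+\times U_{ad}$. With $q=\lambda y-w$, these statements are (4.1)–(4.3).

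Finally, we test (4.1) with $q$. Since $\lambda\langle\xi,q\rangle=\lambda^2\alpha$ and $\langle\mu,q\rangle=-\langle\mu,w\rangle\le0$, we obtain (4.4). □

**Theorem 4.2** *Let $\alpha_j>0$ tend to $0$. Let $X_j$ be solutions of $(\mathcal R_{\alpha_j})$ or, if $\hat\alpha>0$, local solutions with controls bounded in $L^2(\Omega)$. Along a subsequence, $X_j\to X^*$ in $H^2(\Omega)\times L^2(\Omega)$ and $q_j\rightharpoonup q^*$ in $V$. The limit is admissible for $(\mathcal P)$ and satisfies (4.3). With $\pi^*=y_d-y^*-A^*q^*$, we have*

$$q^*\xi^*=0\ \text{ a.e.},\qquad\langle\pi^*,\varphi y^*\rangle=0,\qquad\langle\pi^*,\varphi q^*\rangle\ge0\qquad\text{for all }0\le\varphi\in C^1(\overline\Omega).\tag{4.5}$$

Proof.- By (2.1) and (4.4), $\{q_j\}$ is bounded in $V$ and $\lambda_j\alpha_j\le C\sqrt{\alpha_j}$. By (4.3), $u_j$ is the projection of $q_j/M$ onto $U_{ad}$, so a subsequence converges in $L^2(\Omega)$. Theorem 3.2 gives the convergence of the states, and (4.3) passes to the limit.

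Put $\pi_j=\lambda_j\xi_j-\mu_j$, so that $\pi_j\rightharpoonup\pi^*$ in $V'$. Since $0\le\varphi y_j\le Cy_j$, we have $\langle\mu_j,\varphi y_j\rangle=0$. Together with (4.2), this gives

$$(|q_j|,\xi_j)=\lambda_j\alpha_j,\qquad0\le\langle\pi_j,\varphi y_j\rangle\le C\lambda_j\alpha_j,$$

$$(y_d-y_j,\varphi q_j)-a(\varphi q_j,q_j)=\langle\pi_j,\varphi q_j\rangle=\lambda_j^2(\xi_j,\varphi y_j)+\langle\mu_j,\varphi(\lambda_jy_j-q_j)\rangle\ge0.$$

Since $q\mapsto a(\varphi q,q)$ is weakly sequentially lower semicontinuous on $V$, relation (4.5) follows. □

**Remark 4.1** Conditions (4.5) are the known conditions of C-stationarity [15]. The point of Theorem 4.2 is that the relaxation reaches them with $\alpha$ as its only parameter.

From now on $A=-\Delta$. The classical $C^{1,1}$ estimate for the obstacle problem ([5], [14, Theorem 2.3]) requires a right-hand side with a $C^{1,1}$ potential. The next two lemmas provide such a potential for optimal controls. The kernel estimate in the second one is the idea used by Frehse [6] for the biharmonic obstacle problem.

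**Lemma 4.1** *With $q$ as in Theorem 4.1 and $t\ge0$, we have in the sense of distributions*

$$-\Delta(q-t)^+\le(y_d-y)^+,\qquad-\Delta(-q-t)^+\le(y-y_d)^+.\tag{4.6}$$

Proof.- Let $0\le\varphi\in C_c^\infty(\Omega)$ and $T(s)=\min((s-t)^+/\epsilon,1)$. By (4.2), $0\le\varphi T(q)\le Cq^+\le C\lambda y$, so $\langle\mu,\varphi T(q)\rangle=0$. Testing (4.1) with $\varphi T(q)$ and discarding terms of known sign, we get

$$\int_\Omega T(q)\nabla q\cdot\nabla\varphi\,dx\le((y_d-y)^+,\varphi).$$

The first inequality follows as $\epsilon\to0$. For the second, we test with $-\varphi T(-q)$. This time $0\le\varphi T(-q)\le C(\lambda y-q)$, so it is the term containing $\xi$ that vanishes. □

**Lemma 4.2** *Suppose that $|s|\le C_0$ and $\Delta s\ge-C_0$ in a ball $B_{3\rho}$. Then $s=\Delta N$ in $B_\rho$ for some $N$ with $\|D^2N\|_{L^\infty(B_\rho)}\le C(n,\rho,C_0)$.*

Proof.- After adding a quadratic polynomial, we may suppose that $\Delta s\ge0$. The restriction $\nu$ of the measure $\Delta s$ to $B_{2\rho}$ has mass at most $C$, as one sees with a cut-off function. Let $\Phi$ be the fundamental solution of $-\Delta$. The function $H=s+\Phi*\nu$ is harmonic in $B_{2\rho}$ and bounded in $L^1(B_{2\rho})$. So $H$ and $\nabla H$ are bounded on $B_{3\rho/2}$. Since $\Phi$ is bounded below on bounded sets, we deduce that $|\Phi|*\nu\le C$ a.e. in $B_{3\rho/2}$.

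Let $\Psi$ be the radial fundamental solution of the bilaplacian, normalized by $\Delta\Psi=\Phi$. Its explicit form gives $|D^2\Psi|\le C(1+|\Phi|)$ on bounded sets. Hence $|D^2(\Psi*\nu)|\le C$ in $B_\rho$. By Schauder's estimate, $H=\Delta N_H$ in $B_\rho$ with $|D^2N_H|\le C$. We take $N=N_H-\Psi*\nu$. □

**Theorem 4.3** *Let $A=-\Delta$, $K=V_+$ and $f,y_d\in C^{0,\gamma}(\overline\Omega)$ with $0<\gamma<1$. Let $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$ with constant, possibly infinite, bounds.*

*(i) If $0<\alpha_0<\hat\alpha$ and $\Omega'\Subset\Omega$, there is a constant $C$ such that*

$$\|y\|_{W^{2,\infty}(\Omega')}\le C$$

*for all local solutions of $(\mathcal R_\alpha)$ with $0<\alpha\le\alpha_0$.*

*(ii) The state of every local solution of $(\mathcal P)$ belongs to $C^{1,1}_{loc}(\Omega)$.*

Proof.- In Steps 1 to 3 we prove (i). Constants do not depend on $\alpha$ or on the local solution. Recall that $0<\theta\le\Theta$, and put $e=\theta(y_d-y)$.

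*Step 1: uniform bounds.* By (4.6), $-\Delta q^+\le y_d^+$, so $q\le C$. By (4.3),

$$u=\min\big(u_b,\max(u_a,q/M)\big),\tag{4.7}$$

hence $g\le C$. Then (2.8) gives $-\Delta y\le\max(g,0,(g+e)/2)\le C$, so $0\le y\le C$. The second inequality in (4.6) now bounds $q$ from below. Thus $q$, $g$, $\xi$ and $\Delta y$ are bounded in $L^\infty(\Omega)$. It follows that $y$ is bounded in $C^1(\overline\Omega)$, and $e$ in $C^{0,\gamma}(\overline\Omega)$.

*Step 2: two local estimates.* Fix $\rho_0$ such that $B_{3\rho_0}(x)\subset\Omega$ for all $x\in\Omega'$. By (4.7), $u$ is a constant plus a fixed linear combination of functions $(\pm q-t)^+$ with $t\ge0$. We apply Lemmas 4.1 and 4.2 to these functions, and Schauder's estimate to $f$ and $e$. This shows that, in $B_{\rho_0}(x)$, both $g$ and $e$ are Laplacians of functions whose Hessians are bounded by $C$.

For $x\in\Omega'$ and $\rho\le\rho_0$, we shall use the following facts.

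(a) If $s\ge0$ and $|\Delta s|\le C$ in $B_{2\rho}(x)$, and $s$ vanishes somewhere in $\overline B_\rho(x)$, then $s\le C'\rho^2$ in $B_\rho(x)$.

(b) If $|s|\le C\rho^2$ in $B_\rho(x)$ and $-\Delta s$ equals one of the functions $g$, $g+e$, $g-e$ there, then $|D^2s|\le C'$ a.e. in $B_{\rho/2}(x)$.

The first is Harnack's inequality. For the second, subtract from $s$ the corresponding potential, normalized to vanish at $x$ together with its gradient. What remains is harmonic and of size $O(\rho^2)$.

*Step 3: the Hessian.* In the open set $O=\{y>0\}$ we have $\mu=0$. The functions $v=y+\theta q$ and $z=y-\theta q$ therefore satisfy, by (4.1) and (4.2),

$$y=\tfrac12(v+z),\qquad-\Delta v=g+e,\qquad-\Delta z=g-e+2\xi,\qquad z\ge0,\qquad z\xi=0\quad\text{in }O.$$

In particular, they belong to $W^{2,p}_{loc}(O)$ for all finite $p$. We have $D^2y=0$ a.e. outside $O$, and $D^2z=0$ a.e. on $O\cap\{z=0\}$.

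Let $x\in\Omega'\cap O$ be a Lebesgue point of $D^2v$ and $D^2z$, and set $\rho=\min(\rho_0,\operatorname{dist}(x,\{y=0\}))$. Then $y\le C\rho^2$ in $B_\rho(x)$, by (a) if $\rho<\rho_0$ and by Step 1 otherwise.

If $z>0$ in $B_{\rho/2}(x)$, then $-\Delta y=g$ in this ball, and (b) bounds $D^2y(x)$.

If not, (a) gives $z\le C\rho^2$ in $B_{\rho/2}(x)$. Hence $|v|=|2y-z|\le C\rho^2$ there, and (b) bounds $D^2v(x)$. It remains to bound $D^2z(x)$ when $z(x)>0$. Let $\rho'<\rho/2$ be the distance from $x$ to $O\cap\{z=0\}$. In $B_{\rho'}(x)$ we have $-\Delta z=g-e$ and, by (a), $z\le C\rho'^2$. So (b) bounds $D^2z(x)$, and (i) is proved.

*Step 4: the original problem.* Let $X^*$ be a local solution of $(\mathcal P)$. Since $S$ is Lipschitz, $X^*$ is optimal among the admissible pairs with $\|u-u^*\|\le\eta$, for some $\eta>0$. Following Barbu [1], we add $\frac12\|u-u^*\|^2$ to $J$ and intersect $U_{ad}$ with this ball. After the control is translated by $u^*/(M+1)$, this is again a problem of the form (1.1)–(1.4), and $X^*$ is its only solution.

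Theorems 2.1 and 4.1 and Lemma 4.1 need only $L^2$ data, so they apply to it. In the original variables, they give relaxed solutions $X_j$ and adjoint states $q_j$ which satisfy (4.6) and

$$(Mu_j+u_j-u^*-q_j,\ u'-u_j)\ge0\qquad\forall u'\in U_{ad}\text{ with }\|u'-u^*\|\le\eta.$$

Along a subsequence, $[y_j,u_j,q_j]\to[y^*,u^*,q^*]$ in $L^2(\Omega)^3$, with $q^*\in V$. The limit satisfies (4.6) and, by the convexity of $U_{ad}$, also (4.3) and (4.7).

Steps 1 and 2 now apply with $e=0$ and with (1.6) in place of (2.8). Since $-\Delta y^*=g^*$ in $\{y^*>0\}$, facts (a) and (b) bound $D^2y^*$ on $\Omega'$, as in the first case of Step 3. □
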